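# Optimal Skewing of Sensitivity Tests for Confidence Bounds on Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Tian and Wu (2015) improved the Robbins-Monro-Joseph procedure at extreme quantiles by skewing its runs away from the target, and left open how much skew is best. We answer this question for upper $1-\alpha$ confidence bounds on the $p$th quantile, when the number $n$ of binary runs is so small that $p^n\ge\alpha$. The response curve $F$ need only be convex on the scale of a link with log-concave density; curves with increasing failure rate are an example. For each continuous $F$ we find the best attainable bound as a function of an information radius $d$. It is determined by two test levels that do not depend on $p$. To beat it with probability $1-\epsilon$, every valid sequential procedure needs $nd\ge(1-\epsilon)\log(1/\alpha)-\log 2$. A new procedure, which does not know $F$, succeeds when $nd\ge(1+\epsilon)\log(1/\alpha)+C(\epsilon)\log R$, given $R\ge n$ candidate levels that resolve $F$ to within $1/n$. Under increasing failure rate a term of order $\log n$ is unavoidable, and for fixed $\alpha$ exact measurement of the thresholds would save only logarithmic factors.

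*Key words and phrases:* Binary response, Extreme quantile, Increasing failure rate, Optimal design, Sensitivity testing, Sequential design.

## 1. Introduction

In a sensitivity test, a specimen exposed to a stimulus $x$ responds with unknown probability $F(x)$. A typical goal is to name a level at which an igniter fires with probability at least $p=0.9999$, and to support the claim with confidence $1-\alpha$. This calls for an upper confidence bound on the quantile $\zeta_p$ of $F$. A direct demonstration takes $\log\alpha/\log p$ runs without a misfire, about 30,000 for $\alpha=0.05$. We study what can be established with fewer runs, that is, when $p^n\ge\alpha$.

Procedures such as those of Wu (1985) and Neyer (1994) fit a location-scale model, on which their extrapolation to the tail depends. Stochastic approximation (Robbins and Monro, 1951; Joseph, 2004; Wu and Tian, 2014) moves the runs toward $\zeta_p$, where almost all outcomes are the same. Wang, Tian and Wu (2015) found that it pays to skew the runs toward the center of $F$, but left the amount of skew to the experimenter. Later work includes a parametric splitting design that requires modified specimens (Broniatowski and Miranda, 2020) and confidence sequences for a root obtained by bisection (Yu, Banerjee and Ritov, 2025). Christensen and Novik (2026) review current practice.

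We replace the parametric model by a convexity assumption and optimize over all sequential designs. The main result identifies, for each continuous $F$, the best bound and the levels at which to test. A single procedure attains this bound, provided its grid of $R$ candidate levels is fine and wide enough. Its sample size is optimal, including the leading constant, when $\log(1/\alpha)$ dominates $\log R$. In that range it needs no more runs, to first order, than the best procedure that relies on a correct location-scale model with the same link. The gain over a direct demonstration can be a power of $1/(1-p)$. For example, suppose $F$ is standard normal but only an increasing failure rate is assumed. Then $(1-p)^{-1/2}$ runs give a bound about 6% above $\zeta_p$ in the limit $p\to1$, and this figure cannot be improved.

Conservative extrapolation by convexity is an old idea. Hanson and Koopmans (1964) and Barlow and Proschan (1966) used it for tolerance limits from observed lifetimes. Schell and Leysieffer (1989) and Krewski, Gaylor and Szyszkowicz (1991) used related arguments for low-dose extrapolation. Within a parametric model, Wu (1988) and Ford, Torsney and Wu (1992) found two-point locally optimal designs for extreme percentiles. Our benchmark is a local modulus of continuity in the spirit of Cai, Low and Xia (2013), and its lower bound uses the change of measure of Chernoff (1959). To our knowledge, the solution of the sequential design problem over a nonparametric class of response curves, its attainment for unknown $F$, and the cost of that adaptation are new.

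Section 2 recalls the skewed procedure and formulates the problem. Section 3 gives the benchmark, the new procedure and the optimality theorems. Section 4 makes comparisons under increasing failure rate, and Section 5 concludes. The longer proofs are in the appendix.

## 2. The skewed Robbins-Monro-Joseph procedure and honest bounds

Let $y_i\in\{0,1\}$ be the outcome at level $x_i$. Joseph (2004) used the recursion
$$x_{i+1}=x_i-a_i(y_i-b_i),\tag{2.1}$$
with constants chosen to minimize an approximate mean square error. Wang, Tian and Wu (2015) weighted undershooting and overshooting in the ratio $\lambda:1$. For $\lambda<1$ this places the runs below $\zeta_p$ on average, by an amount that tends to zero.

We allow any rule that makes at most $n$ runs, chooses each level from the past data and possibly a random device, and reports $U\in[-\infty,\infty]$. Given the past, $y_i=1$ with probability $F(x_i)$. Let $0<p,\alpha<1$ and $\zeta_p=\zeta_p(F)=\inf\{x:F(x)\ge p\}$. The procedure is *honest* over a class of curves if $P_F(U\ge\zeta_p)\ge1-\alpha$ for every $F$ in the class.

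Fix a distribution function $G$ with a log-concave density, and put $G(\infty)=1$. Both $\log G$ and $\log(1-G)$ are concave (Bagnoli and Bergstrom, 2005). Let $\mathcal F_G$ consist of the distribution functions
$$F=G\circ H,\qquad H:\mathbb R\to(-\infty,\infty]\ \text{nondecreasing and convex}.\tag{2.2}$$
This is the convex ordering of van Zwet (1964). Affine $H$ gives the *location-scale family* $G((x-\mu)/\sigma)$. For the standard exponential $G$, (2.2) says that $1-F$ is log-concave. This is the increasing failure rate (IFR) class, which contains every distribution with a log-concave density. Throughout, $L=G^{-1}(p)$.

When $n(1-p)$ is small, some assumption on $F$ is needed, the runs must be skewed, and only the upper bound can reach into the tail. The following result makes these three statements precise.

**Proposition 2.1.** Let $0<p'\le p$.

(a) If $U$ is honest over all distribution functions, then $P_F(U<\infty)\le\alpha p^{-n}$ for every $F$.

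(b) If $U$ is honest over the location-scale family, then for every $F$,
$$P_F(U<\infty\text{ and all }x_i\ge\zeta_{p'})\le\alpha+n(1-p').$$

(c) If $P_F(W\le\zeta_p)\ge1-\alpha$ on $\mathcal F_G$, then $P_F(W>\zeta_{p'})\le\alpha+n(1-p')$ on $\mathcal F_G$.

*Proof.* Let $z=\zeta_{p'}(F)$, and fix $x>z$ and $0<p''<p'$.

For (a), take $p'=p$. Let $\tilde F=\min(F,p'')$ below $x+1$ and $\tilde F=F$ elsewhere. The likelihood ratio of $F$ to $\tilde F$ is at most $(p'')^{-n}$, and $P_{\tilde F}(U\le x)\le\alpha$.

For (b), take $\tilde F$ in the location-scale family with $\tilde F(z)=p''$ and $\tilde F(x)<p$. Since $|F-\tilde F|\le1-p''$ on $[z,\infty)$, coupling the outcomes gives $P_F(U\le x,\text{ all }x_i\ge z)\le\alpha+n(1-p'')$. In both parts, let $p''\uparrow p'$ and $x\to\infty$.

For (c), couple $F$ with the curve that equals $F$ below $z$ and 1 on $[z,\infty)$. That curve belongs to $\mathcal F_G$ and has $p$th quantile $z$. ∎

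## 3. The optimally skewed procedure

For probabilities $\pi$ and $g$, put $V(g)=g(1-g)$ and
$$K(\pi,g)=\pi\log\frac\pi g+(1-\pi)\log\frac{1-\pi}{1-g},\qquad \rho^2(\pi,g)=(\sqrt\pi-\sqrt g)^2+(\sqrt{1-\pi}-\sqrt{1-g})^2 .$$
Then $\rho$ is a metric. We use the standard inequalities
$$\rho^2(\pi,g)\le K(\pi,g)\le(\pi-g)^2/V(g),\qquad P\{mK(\bar y,\pi)\ge a\}\le2e^{-a},\tag{3.1}$$
where $\bar y$ is the mean of $m$ independent Bernoulli($\pi$) variables. The benchmark is
$$\bar\zeta_p(d)=\sup\Big\{\zeta_p(\tilde F):\tilde F\in\mathcal F_G,\ \sup_tK(F(t),\tilde F(t))\le d\Big\}.\tag{3.2}$$
It depends on $F$. The curves $\tilde F$ in (3.2) are said to lie in the *band* of radius $d$. Roughly, for $d=\log(1/\alpha)/n$, they are the curves that cannot be excluded by spending all $n$ runs at any one level.

Let $\pi_d^+$ and $\pi_d^-$ be the largest and smallest $g$ with $K(\pi,g)\le d$. Both are continuous in $\pi$. Call levels $t_1<t_2$ *separated* at radius $d$ if $g_1=F(t_1)_d^+$ is less than $g_2=F(t_2)_d^-$. In that case $F(t_1)<g_1<g_2<F(t_2)$ and $K(F(t_i),g_i)=d$. Since $d\le K(0,g_1)$ and $d\le K(1,g_2)$,
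$$1-e^{-d}\le g_1<g_2\le e^{-d}.\tag{3.3}$$
The *line* of the pair is the affine function $\ell$ with $\ell(t_i)=G^{-1}(g_i)$. Its *crossing point* is $\ell^{-1}(L)$, which is at least $t_2$ if $p\ge e^{-d}$.

**Proposition 3.1.** Let $F\in\mathcal F_G$ be continuous and $0<d<\log2$. Among the separated pairs there is a *steepest pair*, whose line has the largest slope. For every $p\ge e^{-d}$, its crossing point equals $\bar\zeta_p(d)$, and no separated pair has a smaller crossing point. If $F$ is in the location-scale family, the supremum in (3.2) is attained in that family for these $p$.

*Proof.* Separated pairs exist, because $F(t)_d^+\to1-e^{-d}<1/2$ as $t\to-\infty$ and $F(t)_d^-\to e^{-d}>1/2$ as $t\to\infty$. Consider the pairs whose slope is at least that of a given one. By (3.3), $t_2-t_1$ is bounded on this set. By (3.1) and (3.3), $F(t_2)-F(t_1)$ is bounded away from zero. Hence $t_1$ and $t_2$ are bounded, and $t_2-t_1$ is bounded away from zero. The set is therefore compact, and the largest slope is attained.

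Let $(t_1,t_2)$ attain it, with line $\ell$. Then
$$G(\ell(t))\le F(t)_d^+\quad(t<t_2),\qquad G(\ell(t))\ge F(t)_d^-\quad(t>t_1),\tag{3.4}$$
since otherwise $(t,t_2)$ or $(t_1,t)$ would be a steeper separated pair. Also $H<\ell$ near $t_1$ and $H(t_2)>\ell(t_2)$, so $H>\ell$ on $[t_2,\infty)$ by convexity.

Define $H_*=\max(H,\ell)$ on $(-\infty,t_1]$ and $H_*=\ell$ on $[t_1,\infty)$. The two expressions agree near $t_1$, so $H_*$ is convex. The curve $G\circ H_*$ lies between $F$ and $F_d^+$ up to $t_1$, between $F_d^-$ and $F_d^+$ on $(t_1,t_2)$, and between $F_d^-$ and $F$ afterwards. Thus it lies in the band, and its $p$th quantile is $\ell^{-1}(L)$. If $H$ is affine, then $H<\ell$ on $(-\infty,t_1]$ and $H_*=\ell$.

Conversely, take any separated pair with line $\ell$, and any $G\circ\tilde H$ in the band. Then $\tilde H(t_1)\le\ell(t_1)$ and $\tilde H(t_2)\ge\ell(t_2)$. Hence $\tilde H\ge\ell$ on $[t_2,\infty)$, and $\zeta_p(G\circ\tilde H)\le\ell^{-1}(L)$. ∎

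The steepest pair depends on $F$ and $d$, but not on $p$. The next result shows that the benchmark limits every design.

**Theorem 3.1.** If $U$ is honest over $\mathcal F_G$, then for all $F\in\mathcal F_G$ and $d>0$,
$$P_F\{U<\bar\zeta_p(d)\}\le\min\Big\{\frac{nd+\log2}{\log(1/\alpha)},\ \alpha+\sqrt{nd/2}\Big\}.\tag{3.5}$$
If $F$ is in the location-scale family and $-\log p\le d<\log2$, honesty over that family is enough for (3.5).

*Proof.* For $x<\bar\zeta_p(d)$, choose $\tilde F$ in the band with $\zeta_p(\tilde F)>x$. In the second case choose it in the location-scale family, by Proposition 3.1. Let $a=P_F(U\le x)$ and $b=P_{\tilde F}(U\le x)\le\alpha$. By the chain rule, the Kullback-Leibler divergence of $P_F$ from $P_{\tilde F}$ is at most $nd$. Hence $K(a,b)\le nd$. Now use $K(a,b)\ge a\log(1/b)-\log2$ and $K(a,b)\ge2(a-b)^2$, and let $x\uparrow\bar\zeta_p(d)$. ∎

To attain the benchmark, we must find a nearly steepest pair with a small fraction of the runs and then divide the rest correctly between its two levels. The inputs are $G,p,\alpha,n,d$, a tolerance $\epsilon\in(0,1)$, and candidate levels $z_1<\dots<z_R$ with $R\ge n\ge2$. Let $\eta=\eta(\epsilon)>0$ be a small constant, and put
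$$\delta=(1-\epsilon/8)d,\qquad m_0=\lceil\eta^{-3}/d\rceil,\qquad r_k=2^{-k}\eta\sqrt d,\qquad J=\Big\lceil\frac1\eta\log\frac1{\eta d}\Big\rceil,\qquad M=2J+1 .$$
Let $I$ be the least positive integer with $2^I\ge\log M$.

**Phase 1 (ranging).** For each $|j|\le J$, let $\tau_j=(1+e^{-j\eta})^{-1}$. A *toss* at a level consists of $\lceil16/\{\eta^2V(\tau_j)\}\rceil$ runs, and counts as heads if the response proportion exceeds $\tau_j$. Apply the noisy binary search of Lemma A1 to $z_1,\dots,z_R$ with these tosses. Let $T$ be the set of levels returned by the $M$ searches.

**Phase 2 (screening).** Batch $k$ at a level $s\in T$ consists of $8^km_0$ fresh runs, with response proportion $\hat\pi_k(s)$. A batch is run when first needed and is reused afterwards. Run batch 0 at every level of $T$.

1. Using $\hat\pi_0$ in place of $F$, find the pairs in $T$ that are separated at radius $\delta$. Select one with the smallest crossing point.
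2. For $k=1,\dots,I$, examine batch $k$ at both selected levels. As soon as $\rho(\hat\pi_k(s),\hat\pi_{k-1}(s))>r_{k-1}+r_k$ at one of them, delete that level from $T$ and return to step 1.

If no separated pair remains, or if Phases 1 and 2 would use more than $\epsilon n/16$ runs, stop and report $U=\infty$. Otherwise some pair $(t_1,t_2)$ passes step 2. Let $g_1$, $g_2$ and the crossing point $\hat x$ be those computed for it in step 1.

**Phase 3 (confirmation).** For $x>t_2$ let $\theta_x=(x-t_2)/(x-t_1)$. Put $v_i=G^{-1}(g_i)$ and $c_i=\{g_i-\hat\pi_0(t_i)\}G'(v_i)/V(g_i)$, so that $c_1>0>c_2$. Define weights by
$$w_1+w_2=1,\qquad w_1c_1+\theta_{\hat x}w_2c_2=0.\tag{3.6}$$
Make $n_i=\lceil(1-\epsilon/8)w_in\rceil+m_0$ fresh runs at $t_i$, with response proportion $\bar y_i$. Let
$$\Lambda(x)=\inf\Big\{\sum_{i=1}^2n_iK(\bar y_i,G(u_i)):u_1,u_2\in\mathbb R,\ u_2\le\theta_xu_1+(1-\theta_x)L\Big\}.\tag{3.7}$$
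This is a convex program. Report
$$U=\inf\{x>t_2:\Lambda(x)>a_\alpha\},\qquad a_\alpha=\log4+\tfrac12\chi^2_{4,\alpha},\tag{3.8}$$
where $\chi^2_{4,\alpha}$ is the upper $\alpha$ point of $\chi^2_4$ and $\inf\emptyset=\infty$.

The efficiency of the procedure, though not its honesty, requires that
$$\text{each of the $R+1$ intervals cut out by $z_1,\dots,z_R$ has $F$-probability at most $1/n$.}\tag{3.9}$$
This tolerates poor starting values. Suppose $F$ has mean $\mu$, standard deviation $\sigma$ and density at most $1/\sigma$, as every log-concave density does. Suppose the guesses $\mu_g,\sigma_g$ satisfy $|\mu-\mu_g|\le n\sigma_g$ and $1/n\le\sigma/\sigma_g\le n$. By Chebyshev's inequality, a grid with spacing $\sigma_g/n^2$ covering $\mu_g\pm2n^{3/2}\sigma_g$ satisfies (3.9), and it has $\log R=O(\log n)$.

**Theorem 3.2.** For each $\epsilon\in(0,1)$ there are constants $\eta$ and $C$, depending only on $\epsilon$, with the following properties. Let $0<d<\log2$, $p\ge e^{-d/(1+\epsilon)}$ and
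$$nd\ge(1+\epsilon)\log(1/\alpha)+C\log R.\tag{3.10}$$

(a) The procedure uses at most $n$ runs and is honest over $\mathcal F_G$.

(b) For every continuous $F\in\mathcal F_G$ that satisfies (3.9),
$$P_F\{U<\bar\zeta_p(d)\}\ge1-\epsilon.\tag{3.11}$$

(c) Suppose Phase 3 alone is run at the steepest pair of a continuous planning curve $F_0\in\mathcal F_G$, with $\hat\pi_0=F_0$ and with $g_1,g_2,\hat x$ computed at radius $\delta$. Then (a) holds, and (3.11) holds at $F=F_0$, even if $C\log R$ in (3.10) is replaced by $C$.

The proof is deferred to the appendix. Under (3.10), the condition on $p$ holds whenever $p^n\ge\alpha$. The best choice of $d$ gives equality in (3.10) and does not involve $F$.

By Theorem 3.1, any honest procedure that satisfies (3.11), even one built for the true $F$, needs
$$nd\ge(1-\epsilon)\log(1/\alpha)-\log2 .\tag{3.12}$$
Thus the optimal sample size is $\log(1/\alpha)/d$ to first order when $\log(1/\alpha)$ dominates $\log R$, and the steepest pair is an optimal place for the runs. If $F$ is in the location-scale family, (3.12) also binds the procedures that assume this family. In this range, weakening linearity of $H$ to convexity has no first-order cost.

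## 4. Comparisons under increasing failure rate

In this section $G$ is standard exponential and $F$ is continuous and IFR. Thus $H=-\log(1-F)$ and $L=-\log(1-p)$. Let $h$ be the right derivative of $H$, and for $k>0$ let $Q(k)=H^{-1}(k)$ and $h_k=h(Q(k))$.

Write $D(u,v)=K(1-e^{-u},1-e^{-v})$. By (3.1), $D(u,v)\ge e^{-u}\{1-e^{-(v-u)/2}\}^2$. This and the upper bound in (3.1) give
$$D(u,v)\le d\ \text{ and }\ de^u\le\tfrac14\quad\Longrightarrow\quad|v-u|\le3\sqrt{de^u},\tag{4.1}$$
$$D(u,v)\le2e^{v-2\min(u,v)}(u-v)^2\qquad(v\ge1).\tag{4.2}$$
Suppose $de^k\le1/256$. By (4.1) and $h_k\le1/\{Q(k+1)-Q(k)\}$, the pair $(Q(k),Q(k+1))$ is separated, with
$$\text{slope}\ \ge\ h_k\{1-8\sqrt{de^k}\}.\tag{4.3}$$
By Proposition 3.1, for $p\ge e^{-d}$,
$$\bar\zeta_p(d)\le Q(k)+\frac{L-k}{h_k\{1-8\sqrt{de^k}\}}.\tag{4.4}$$

Wang, Tian and Wu (2015) studied the normal, logistic and extreme value distributions. The first is covered by part (a) below with $\beta=2$, and the other two by part (b). The notation $A\asymp B$ means that $A/B$ is bounded away from 0 and $\infty$.

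**Proposition 4.1.** Fix $F$ and let $d\to0$.

(a) Let $H$ be finite and regularly varying at infinity with index $\beta\ge1$. If $\log(1/d)/L\to\gamma\in(0,1)$, then
$$\frac{\bar\zeta_p(d)}{\zeta_p}\to\gamma^{1/\beta}\Big(1+\frac{1-\gamma}{\beta\gamma}\Big).$$
If $\beta>1$, both levels of the steepest pair are asymptotic to $Q(\log(1/d))$.

(b) Let $h(\infty)<\infty$ and $h(\infty)-h(t)\asymp1-F(t)$ as $t\to\infty$. Then $\bar\zeta_p(d)/\zeta_p-1\asymp d^{1/3}$, uniformly in $p\ge e^{-d}$.

*Proof.* Let $H_k$ equal $H$ up to $Q(k)$ and continue with slope $h_k$. For $L\ge k$, the corresponding curve has $p$th quantile $A(k)=Q(k)+(L-k)/h_k$.

(a) Let $\kappa=-\log(1-e^{-d})=\log(1/d)+o(1)$. Beyond $Q(\kappa)$ we have $F\ge G\circ H_\kappa\ge e^{-d}$. Hence $G\circ H_\kappa$ lies in the band and $\bar\zeta_p(d)\ge A(\kappa)$. For an upper bound, use (4.4) with $k=\kappa-\sqrt\kappa$. The function $Q$ is regularly varying with index $1/\beta$, and $h_k\sim\beta k/Q(k)$ by the monotone density theorem (Bingham, Goldie and Teugels, 1987). Both bounds are therefore asymptotic to $Q(\kappa)\{1+(L-\kappa)/(\beta\kappa)\}$. Dividing by $\zeta_p=Q(L)$ gives the limit.

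The steepest line $\ell$ does not depend on $p$. Applying the limit for two values of $\gamma$ shows that $\ell(aQ(\kappa))/\kappa\to1+\beta(a-1)$, locally uniformly in $a$. By (3.3), $0\le\ell(t_i)\le\kappa$, so the limit points of $t_i/Q(\kappa)$ lie in $[1-1/\beta,1]$. Since $H(t_1)<\ell(t_1)$, a limit point $a$ of $t_1/Q(\kappa)$ satisfies $a^\beta\le1+\beta(a-1)$. For $\beta>1$ this forces $a=1$. Then also $t_2/Q(\kappa)\to1$, because $t_2>t_1$.

(b) Here $\zeta_p\asymp L$ and $\zeta_p\ge Q(k)+(L-k)/h(\infty)$. Taking $e^{-k}=d^{1/3}$ in (4.4) gives the upper bound.

For the lower bound, let $k$ be large, $t>Q(k)$ and $y=H(t)-k$. Then
$$0\le H(t)-H_k(t)\le\{1-h_k/h(\infty)\}y=O(e^{-k})y .$$
By (4.2), $D(H(t),H_k(t))=O(e^{-3k}y^2e^{-y/2})=O(e^{-3k})$. So $G\circ H_k$ lies in the band when $e^{-k}$ is a small constant multiple of $d^{1/3}$. Finally,
$$A(k)-\zeta_p=\int_k^L(1/h_k-1/h_u)\,du .$$
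The integrand is nonnegative, and is at least a constant times $e^{-k}$ once $u-k$ exceeds a constant. Since $L\ge\log(1/d)=3k-O(1)$, the integral is at least a constant times $d^{1/3}L$. ∎

Fix $\alpha$ and $\epsilon$, and use a grid satisfying (3.9) with $\log R=O(\log n)$. Let $F$ be standard normal and $n=(1-p)^{-\gamma}$ with $p\to1$. Theorem 3.2 with $d\asymp(\log n)/n$ gives
$$U/\zeta_p\le\frac{1+\gamma}{2\sqrt\gamma}+o(1)$$
with probability at least $1-\epsilon$. Theorem 3.1 with $d=1/(n\log^2n)$ shows that no honest procedure achieves a smaller limit with probability above $\alpha+o(1)$. The optimal levels are asymptotic to $\sqrt{2\log n}\sim\sqrt\gamma\,\zeta_p$, so the optimal skew is a fixed fraction of $\zeta_p$. Table 4.1 gives some values.

**Table 4.1:** Limits as $p\to1$ for standard normal $F$ and $n=(1-p)^{-\gamma}$, with honesty over the IFR class.

| $\gamma$ | 3/4 | 1/2 | 1/3 | 1/4 |
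|---|---|---|---|---|
| Optimal levels divided by $\zeta_p$ | 0.866 | 0.707 | 0.577 | 0.500 |
| Best bound divided by $\zeta_p$ | 1.010 | 1.061 | 1.155 | 1.250 |

For the logistic and extreme value curves, the same procedure gives $U/\zeta_p\le1+O\{(\log n/n)^{1/3}\}$ with probability at least $1-\epsilon$. This holds uniformly over $p$ with $p^n\ge\alpha$, however close to 1.

Next we compare with an experimenter who knows where to test. By Theorem 3.2(c), such an experimenter does not pay the term $\log R$. Without that knowledge a term of order $\log n$ must be paid, so (3.10) has the right order for grids of polynomial size.

**Theorem 4.1.** There are absolute constants $n_0$ and $C_0$ with the following property. Let $n\ge n_0$, $0<d\le(\log n)/n$ and $p\ge e^{-d}$. For every procedure that is honest over the IFR class, there is a continuous IFR curve $F$, satisfying (3.9) for $z_i=i/(2n)$, $1\le i\le n^2$, such that
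$$P_F\{U<\bar\zeta_p(d)\}\le\alpha+C_0\sqrt{nd/\log n}.$$

Finally we compare with an experimenter who can measure the threshold of each specimen, and so observes a sample from $F$. This is the setting of Hanson and Koopmans (1964).

**Theorem 4.2.** Let $U$ be computed from $n$ independent observations from $F$ and be honest over the IFR class. If $F$ is continuous and IFR, $0<d<1/256$ and $p\ge e^{-d}$, then
$$P_F\{U<\bar\zeta_p(d)\}\le\alpha+\sqrt{32\,nd\log(1/d)}+256\,nd .$$

For fixed $\alpha<1-\epsilon$, reaching (3.11) therefore takes at least order $1/\{d\log(1/d)\}$ exact measurements. On a polynomial grid satisfying (3.9), order $\log(1/d)/d$ binary runs suffice. In particular, exact measurements would not improve the last row of Table 4.1.

## 5. Conclusions and further remarks

For one-sided bounds beyond the reach of direct testing, the best skew is given by the steepest separated pair. It is set by the response curve, the number of runs and the confidence level. The target $p$ affects only how the runs are divided between the two levels. The pair can be learned at the cost of the term $C\log R$ in (3.10). Lower bounds for extreme low quantiles follow on replacing $F(x)$ by $1-F(-x)$ for continuous curves, and the convexity may be imposed on a transformed stimulus such as $\log x$.

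Our criterion is a confidence bound, so the results do not identify the $\lambda$ that minimizes the mean square error of (2.1). They do not treat $n$ large enough for direct testing at $\zeta_p$ to be effective. Convexity in the unobserved tail remains an assumption, though Proposition 2.1(a) shows that some assumption is needed.

The constant $C(\epsilon)$ from the proof is large, and we report no simulations. Table 4.1 should not be read as a prediction for small samples. The honesty of (3.8), however, holds for all $n_1,n_2\ge1$ and any two levels chosen from earlier data. Phases 1 and 2 may thus be replaced by a short pilot experiment, for instance one based on (2.1), without loss of validity. Finding the best pilot for small $n$ remains open.

## Appendix

In Lemmas A1-A3 and the proof of Theorem 3.2, the constants in $O(\cdot)$ and $\asymp$ are absolute, and $0<d<\log2$.

The following is Theorem 1.1 of Gretta and Price (2024), with target $1/2$, tolerance $1/8$ and error probability $1/R$. It sharpens a result of Karp and Kleinberg (2007).

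**Lemma A1.** Let $R\ge3$ coins have unknown head probabilities $\psi_1\le\dots\le\psi_R$ with $\psi_1<1/2<\psi_R$. There is an algorithm that uses $O(\log R)$ tosses and, with probability at least $1-1/R$, returns an $i$ such that $[\psi_i,\psi_{i+1}]$ meets $(3/8,5/8)$.

By (3.3), a pair separated at any radius in $[d/2,d]$ has $V(g_i)\ge d/8$. The next lemma therefore applies at both of its levels.

**Lemma A2.** Let $V(g)\ge d/8$ and $d/2\le K(\pi,g)\le d$. Then $|\pi-g|\asymp\sqrt{dV(g)}$ and $V(\pi)+d=O(V(g))$. Suppose also that $|\pi'-\pi|\le\xi\sqrt{dV(g)}$ or $\rho(\pi,\pi')\le\xi\sqrt d$, with $\xi$ below an absolute constant. Then
$$\pi'-g=\{1+O(\xi)\}(\pi-g),\qquad K(\pi',g)\ge\{1-O(\sqrt\xi)\}K(\pi,g).$$

*Proof.* Put $\Delta=\pi-g$ and $V=V(g)$. Taylor's formula gives
$$K(g+a\Delta,g)=\Delta^2\int_0^a\frac{a-r}{V(g+r\Delta)}\,dr.\tag{A.1}$$
For $0\le r\le1$ we have $(1-r)V\le V(g+r\Delta)\le V+|\Delta|$. Hence
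$$\frac{\Delta^2}{2(V+|\Delta|)}\le K(\pi,g)\le\frac{\Delta^2}{V}.$$
With $d\le8V$, this gives $|\Delta|\asymp\sqrt{dV}$, and so $V(\pi)+d=O(V)$.

Since $|\pi'-\pi|\le\rho\{3\sqrt{V(\pi)}+\rho\}$ for $\rho=\rho(\pi,\pi')$, either hypothesis gives $\pi'=g+a\Delta$ with $a=1+O(\xi)$. If $a\ge1$, then $K(\pi',g)\ge K(\pi,g)$. If $a<1$, then (A.1) gives
$$K(\pi,g)-K(\pi',g)\le\frac{\Delta^2}V\int_0^1\min\Big(1,\frac{1-a}{1-r}\Big)dr\le\frac{2\Delta^2}V\sqrt{1-a}=O(\sqrt\xi\,d).\qquad∎$$

The main step is to show that about $\eta^{-1}\log(1/d)$ levels always contain a nearly optimal pair, however irregular the convex function $H$ is.

**Lemma A3.** Let $F\in\mathcal F_G$ be continuous, and let $\ell$ be the line of its steepest pair $(t_1,t_2)$ at radius $d$. Suppose that for each $|j|\le J$ some $s\in T$ satisfies
$$|F(s)-\tau_j|\le2\eta V(\tau_j).\tag{A.2}$$
Let $d'=(1-\eta^{1/5})d$. If $\eta$ is below an absolute constant, there are $s_1<s_2$ in $T$ with
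$$F(s_1)^+_{d'}\le G(\ell(s_1)),\qquad F(s_2)^-_{d'}\ge G(\ell(s_2)).\tag{A.3}$$

*Proof.* If $F(t)<1-2\eta d$, there is a *right neighbor* $s\in T$ with
$$0<F(s)-F(t)=O(\eta)\{V(F(t))+d\}.\tag{A.4}$$
To see this, take the least $j$ with $\tau_j-2\eta V(\tau_j)>F(t)$, which exists because $1-\tau_J\le\eta d$. Use the level in (A.2) for this $j$. If $j=-J$, then $F(s)\le2\eta d$. Otherwise $F(t)$ and $F(s)$ are both within $O(\eta)V(\tau_j)$ of $\tau_j$. In either case (A.4) follows. By symmetry there is a *left neighbor* if $F(t)>2\eta d$.

By (3.3), $t_1$ has a right neighbor and $t_2$ has a left neighbor. We choose $s_i$ separately for $i=1,2$, and write $V=V(g_i)$.

*Case 1: $V\le d/\eta$.* Take the right neighbor of $t_1$ if $i=1$, and the left neighbor of $t_2$ if $i=2$. By (A.4) and Lemma A2,
$$|F(s_i)-F(t_i)|=O(\eta V)=O(\sqrt\eta)\sqrt{dV}.$$
By Lemma A2 again, $F(s_i)$ is on the same side of $g_i$ as $F(t_i)$, and $K(F(s_i),g_i)\ge\{1-O(\eta^{1/4})\}d\ge d'$. For $i=1$ this gives $F(s_1)^+_{d'}\le g_1\le G(\ell(s_1))$. For $i=2$ it gives $F(s_2)^-_{d'}\ge g_2\ge G(\ell(s_2))$, and also $s_2>t_1$.

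*Case 2: $V>d/\eta$.* Now $\sqrt{dV}<\sqrt\eta\,V$, and $F(t_i)=g_i+O(\sqrt\eta)V$. By log-concavity of $G$ and $1-G$, the function $\pi(G^{-1})'(\pi)$ is nondecreasing and $(1-\pi)(G^{-1})'(\pi)$ is nonincreasing. So on any window $\pi=g_i+O(\sqrt\eta)V$, both $V(\pi)$ and $(G^{-1})'(\pi)$ are constant up to a factor $1+O(\sqrt\eta)$.

Put $B=\sqrt{2dV}\,(G^{-1})'(g_i)$. By (A.1), for $F(t)$ in such a window and $d/2\le r\le d$,
$$G^{-1}(F(t)_r^\pm)=H(t)\pm\{1+O(\sqrt\eta)\}B\sqrt{r/d}.\tag{A.5}$$
In particular, $|\ell(t_i)-H(t_i)|=\{1+O(\sqrt\eta)\}B$. Let $s_i$ be the right neighbor of $t_i$. It exists because $1-F(t_i)\ge V/2>2\eta d$, and it satisfies $F(s_i)-F(t_i)=O(\eta V)$.

For $i=2$, the convex function $H-\ell$ is negative at $t_1$ and positive at $t_2$, so it is nondecreasing after $t_2$. Thus $H(s_2)-\ell(s_2)\ge\{1-O(\sqrt\eta)\}B$, and (A.5) with $r=d'$ gives (A.3).

For $i=1$, choose $t^\circ$ with $F(t^\circ)=F(t_1)+\sqrt\eta\,V$. Then
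$$H(s_1)=(1-a)H(t_1)+aH(t^\circ),\qquad0<a=O(\sqrt\eta).$$
Since $H$ is convex, and strictly increasing on $[s_1,t^\circ]$, we have $s_1\ge(1-a)t_1+at^\circ$. By (3.4) and (A.5), $\ell(t^\circ)-H(t^\circ)\ge-2B$. Therefore
$$\ell(s_1)-H(s_1)\ge(1-a)\{\ell(t_1)-H(t_1)\}-2aB\ge\{1-O(\sqrt\eta)\}B,$$
and (A.5) again gives (A.3).

In all cases $s_1,s_2>t_1$. The function $H-\ell$ is negative at $t_1$ and $s_1$ and positive at $s_2$, so convexity gives $s_1<s_2$. ∎

**Proof of Theorem 3.2.** We choose $\eta$ small in terms of $\epsilon$, and then $C$ large in terms of $\eta$ and $\epsilon$. By (3.10), $nd\ge C\log2$ and $n\ge C$. Also $p>e^{-\delta}$, since $(1-\epsilon/8)(1+\epsilon)>1$. By (3.3), every crossing point computed in Phase 2 exceeds the upper level of its pair. Thus $0<\theta_{\hat x}<1$, and (3.6) defines positive weights.

*Part (a).* The number of runs is at most $\epsilon n/16+(1-\epsilon/8)n+2m_0+2$, which is at most $n$ for large $C$.

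Condition on Phases 1 and 2. If $U<\zeta_p$, there is an $x\in(t_2,\zeta_p)$ with $\Lambda(x)>a_\alpha$. Since $H(x)<L$ and $H$ is convex, $u_i=H(t_i)$ is feasible in (3.7). Hence $\sum_in_iK(\bar y_i,F(t_i))>a_\alpha$. The two terms are independent. By (3.1), each is stochastically at most $\log2$ plus a standard exponential variable. The event therefore has probability at most $\alpha$.

*Part (b).* We analyze Phases 1 and 2 without the cap on their runs, and then show that the cap is rarely reached.

*Step 1: ranging.* For all $j$ we have $V(\tau_j)\ge\eta d/8$, so $1/n\le\eta V(\tau_j)$ for large $C$. The probability of heads is nondecreasing in the level. By Chebyshev's inequality, it is at most $1/8$ where $F\le\tau_j-\eta V(\tau_j)$, and at least $7/8$ where $F\ge\tau_j+\eta V(\tau_j)$. By (3.9), $z_1$ is of the first kind and $z_R$ of the second, so Lemma A1 applies.

A successful search returns $z_i$ with $F(z_i)<\tau_j+\eta V(\tau_j)$ and $F(z_{i+1})>\tau_j-\eta V(\tau_j)$. By (3.9), $z_i$ satisfies (A.2). Since $M=O(\eta^{-1}\log n)$ and $R\ge n\ge C$, all searches succeed except with probability $M/R\le\eta$. Since $\sum_j1/V(\tau_j)=O(\eta^{-2}/d)$, Phase 1 uses $O(\eta^{-4}d^{-1}\log R)$ runs.

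*Step 2: the cost of screening.* Condition on Phase 1, and regard all batches as generated in advance. Call batch $k$ at $s$ *bad* if $\rho(\hat\pi_k(s),F(s))>r_k$. Since $8^km_0r_k^2\ge2^k/\eta$, (3.1) gives
$$P(\text{batch $k$ at $s$ is bad})\le2\exp(-2^k/\eta).\tag{A.6}$$
An examination that ends by deleting $s$ at batch $k$ uses $O(8^km_0)$ runs, and implies that batch $k-1$ or $k$ at $s$ is bad. Each level is deleted at most once. The expected number of runs in all such examinations is therefore
$$O(Mm_0)\sum_{k\ge0}8^k\exp(-2^k/\eta)=O(Mm_0).$$
The initial batches use at most $Mm_0$ runs. A successful examination uses $O(8^Im_0)=O(Mm_0)$.

So Phases 1 and 2 use $O(\eta^{-4}d^{-1}\log R)=O(\eta^{-4}n/C)$ runs in expectation. By Markov's inequality, the cap is exceeded with probability at most $\eta$ when $C$ is large.

*Step 3: the result of screening.* Let $s_1,s_2$ and $\ell$ be as in Lemma A3. By (A.3), this pair is separated at radius $d'$. By (A.6), except with probability $O(\eta)+2M^{1-1/\eta}=O(\eta)$, no batch at $s_1$ or $s_2$ is bad, and batch $I$ is not bad at any level. Assume this. Then $s_1$ and $s_2$ are never deleted.

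Apply Lemma A2 at radius $d'$, with $\pi=F(s_i)$ and $\pi'=\hat\pi_0(s_i)$. For small $\eta$ we have $\{1-O(\sqrt\eta)\}d'>\delta$. With (A.3), this gives
$$\hat\pi_0(s_1)_\delta^+<G(\ell(s_1)),\qquad\hat\pi_0(s_2)_\delta^->G(\ell(s_2)).$$
Thus $(s_1,s_2)$ is always available for selection, and its estimated line lies strictly above $\ell$ on $[s_2,\infty)$. Its crossing point exceeds $s_2$, and is therefore less than $\ell^{-1}(L)=\bar\zeta_p(d)$. Hence Phase 2 ends with a pair, from now on denoted $(t_1,t_2)$, for which
$$\hat x<\bar\zeta_p(d).\tag{A.7}$$
This pair passed its examination, and its last batches are not bad. So
$$\rho(\hat\pi_0(t_i),F(t_i))\le\sum_{k=1}^I(r_{k-1}+r_k)+r_I\le3\eta\sqrt d.\tag{A.8}$$

*Step 4: confirmation.* Since $n_i\ge m_0$, (3.1) gives $\rho(\bar y_i,F(t_i))\le\eta\sqrt d$ for both $i$, except with probability $O(\eta)$. By (A.8), $\rho(\bar y_i,\hat\pi_0(t_i))\le4\eta\sqrt d$.

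The function $f_i(u)=K(\bar y_i,G(u))$ is nonnegative and convex, and $f_i'(v_i)=(g_i-\bar y_i)G'(v_i)/V(g_i)$. By Lemma A2, there is $\omega=O(\sqrt\eta)$ such that
$$f_i(v_i)\ge(1-\omega)\delta,\qquad f_i'(v_i)=(1+\omega_i)c_i,\qquad|\omega_i|\le\omega .$$
Nonnegativity and the tangent inequality give, for every $u$,
$$\frac{f_i(u)}{1-\omega}\ge\frac{f_i(u)}{1+\omega_i}\ge\frac{1-\omega}{1+\omega}\,\delta+c_i(u-v_i).\tag{A.9}$$

Write $\theta=\theta_{\hat x}$, so that $v_2=\theta v_1+(1-\theta)L$. If $(u_1,u_2)$ is feasible for $\Lambda(\hat x)$, then (3.6) gives
$$\sum_iw_ic_i(u_i-v_i)=w_2|c_2|\{\theta(u_1-v_1)-(u_2-v_2)\}\ge0 .$$
By (A.9), $\sum_iw_if_i(u_i)\ge(1-\omega)^2\delta/(1+\omega)\ge(1-\epsilon/8)\delta$ for small $\eta$. Hence
$$\Lambda(\hat x)\ge(1-\epsilon/8)^3nd.$$

On the other hand, $E\exp\{(1-\epsilon/8)\chi_4^2/2\}=(8/\epsilon)^2$, so Markov's inequality gives
$$a_\alpha\le\log4+\frac{\log(1/\alpha)+2\log(8/\epsilon)}{1-\epsilon/8}.$$
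Since $(1-\epsilon/8)^4(1+\epsilon)\ge1$, condition (3.10) with large $C$ yields $\Lambda(\hat x)>a_\alpha$. Thus $U\le\hat x<\bar\zeta_p(d)$. The exceptional events have total probability $O(\eta)$, which is at most $\epsilon$ for small $\eta$.

*Part (c).* The steepest pair of $F_0$ at radius $d$ is separated at radius $\delta<d$, with a strictly smaller crossing point. So (A.7) and (A.8) hold at $F=F_0$. Part (a) and Step 4 use (3.10) only through the fact that $nd-(1+\epsilon)\log(1/\alpha)$ exceeds a large constant. They therefore apply unchanged. ∎

**Proof of Theorem 4.1.** Let $N=\lfloor(\log n)/3\rfloor$. Let $F_0$ be standard exponential, so that $\zeta_p(F_0)=L$. For $1\le j\le N$, put $b_j=13\sqrt{de^j}$, and let $F_j$ have cumulative hazard $t_++b_j(t-j)_+$. For large $n$ we have $b_j\le1/2$, $de^{j+2}\le1/4$ and $L\ge N+1$. Each $F_j$ is continuous and IFR, has density at most $3/2$, and satisfies (3.9).

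Let $G\circ\tilde H$ lie in the band around $F_j$. By (4.1),
$$\tilde H(j)\le j+3\sqrt{de^j},\qquad\tilde H(j+1)\ge j+1+b_j-9\sqrt{de^j}=j+1+4\sqrt{de^j}.$$
By convexity, $\tilde H(t)\ge t$ for $t\ge j+1$. So the benchmark of $F_j$ satisfies $\bar\zeta_p(d)\le L$.

By (4.2), at every level $t$,
$$\sum_{j=1}^NK(F_0(t),F_j(t))\le338\,d\sum_{j<t}(t-j)^2e^{-(t-j)/2}=O(d).$$
By the chain rule, the divergences of $P_{F_0}$ from $P_{F_1},\dots,P_{F_N}$ sum to $O(nd)$. One of them, say the $j$th, is $O(nd/N)$. Honesty gives $P_{F_0}(U<L)\le\alpha$. Pinsker's inequality then gives $P_{F_j}(U<L)\le\alpha+O(\sqrt{nd/N})$. ∎

**Proof of Theorem 4.2.** Let $(t_1,t_2)$ be the steepest pair, with line $\ell$ of slope $b$. Let $\tilde F$ be the IFR curve with hazard rate $\tilde h=\min(h,b)$, where $h=\infty$ beyond the support of $F$. For $t\ge t_1$, its cumulative hazard is at most $H(t_1)+b(t-t_1)<\ell(t)$. Hence $\zeta_p(\tilde F)\ge\bar\zeta_p(d)$, and $P_{\tilde F}\{U<\bar\zeta_p(d)\}\le\alpha$.

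Let $k_0=\log\{1/(256d)\}$ and $z=Q(k_0)$. Where $t\le z$ and $H(t)>0$, (4.3) shows that $r=\tilde h/h$ satisfies
$$0\le1-r\le8\sqrt{de^{H}}\le1/2.$$
On this range $r-1-\log r\le(1-r)^2$. For one observation censored at $z$, the divergence of $F$ from $\tilde F$ is therefore
$$\int_{-\infty}^ze^{-H}h\,(r-1-\log r)\,dt\le\int_0^{k_0}64d\,dk\le64d\log(1/d).$$

Apply Pinsker's inequality to the event that $U<\bar\zeta_p(d)$ and all observations are below $z$. This event depends only on the censored sample, so its $P_F$-probability is at most $\alpha+\sqrt{32nd\log(1/d)}$. The $P_F$-probability that some observation is at least $z$ is at most $ne^{-k_0}=256nd$. ∎
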